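# AN ALEXANDROV ESTIMATE AT SADDLE POINTS AND A RANK THEOREM FOR GENERALIZED GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Introduction.** A first order optimality condition is an equation, and two sets are attached to it: its solutions, and the linear perturbations of the objective for which it can still be solved. For a quadratic form on $R^n$ these are the kernel and the range of a matrix, so their dimensions add up to $n$. For nonlinear equations in general nothing of this remains: the map $x\mapsto(|x|^2,0,\dots,0)$ has an isolated zero and a one-dimensional range. We show that optimality conditions behave differently, even without differentiability, convexity or nondegeneracy.

The statement combines two of the concepts compared by J-B. Hiriart-Urruty in [12]. Let $f$ be locally Lipschitz on an open subset of $R^n$, and let $0$ be a *$\geqslant$-gradient* of $f$ at $x_0$. This covers every critical point of a $C^1$ function and every stationary point of a regular function. Let $\Sigma$ be the set of points where $0$ is a *generalized gradient* in the sense of F. H. Clarke and where $f=f(x_0)$. Let $K$ be the set of generalized gradients of $f$ of norm less than a given $\delta>0$. We prove the following.

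- The Hausdorff dimensions satisfy $\dim\Sigma+\dim K\geqslant n$.
- Suppose that $K$ has $(k+1)$-dimensional measure zero, with $0\leqslant k<n$. Then, in every $(k+1)$-plane through $x_0$, the point $x_0$ is a convex combination of points of $\Sigma$ lying on the boundary of any given relatively compact open neighborhood.
- Both facts follow from an explicit lower bound for the measure of $K$. It extends the estimate of A. D. Alexandrov [9, §9.1] from minima to saddle points, provided that the generalized gradients stay away from $0$ near the part of the boundary lying in a half-space.

Two lines of work lead to these questions. The first concerns developable graphs. P. Hartman and L. Nirenberg [10] showed that the gradient of a $C^2$ function whose Hessian has constant rank $k$ is constant along $(n-k)$-planes; see [15] for Sobolev functions. Without second derivatives, the results known to us require $n=2$ (A. V. Pogorelov [21], M. V. Korobkov [18]) or a one-dimensional gradient range [19].

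The second line asks whether the gradient range of a nonzero compactly supported $C^1$ function is the closure of its interior [3, 8, 17, 22]. T. Hu [13] recently proved this in every dimension. He also treated non-affine $C^1$ functions on $R^n$ away from their asymptotic gradient values. These theorems concern compact sets of critical points. Our main concern is with stationary sets that reach the boundary, and with all intermediate dimensions. A related result for semialgebraic functions is in [7].

We obtain convex combinations in general, and actual flat pieces only when $\Sigma$ lies in a continuous graph of dimension $n-k$. For $n\geqslant3$ we do not know whether the graph of a $C^1$ function with gradient range of measure zero must contain a segment through each point.

Part I recalls the definitions and shows why both concepts are needed. Part II contains the topological tools, Part III the Alexandrov estimate, and Part IV the rank theorem, with a version in Banach spaces. Part V deals with constraints and applications.

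## Part I: TWO NOTIONS OF STATIONARY POINT.

**I.A.** We write $B(x,r)$ and $\overline B(x,r)$ for open and closed balls, meas for Lebesgue measure, $\mathcal H^s$ for Hausdorff measure, and $\omega_k$ for the volume of the unit ball of $R^k$ ($\omega_0=1$). As in [12], $d_S$ is the distance to $S$ and $\Delta_S=d_S-d_{S^c}$.

Unless otherwise stated, $f$ is locally Lipschitz on an open set $\Omega\subset R^n$, and $f_p=f-\langle p,\cdot\rangle$. We use the following properties of the generalized gradient $\partial f$ [5, Chapter 2].

(1.1) $\partial f$ has nonempty compact convex values, is locally bounded, and has a closed graph.

(1.2) $\partial(f+g)\subset\partial f+\partial g$ and $\partial(-f)=-\partial f$.

(1.3) If $c$ is a $C^1$ curve, then $(f\circ c)'\in\langle\partial f(c),c'\rangle$ almost everywhere.

**Definition 1** [2]. *A vector $p$ is a $\geqslant$-gradient of $f$ at $x_0$ if $f_p(x)\geqslant f_p(x_0)-o(|x-x_0|)$ as $x\to x_0$. It is a $\leqslant$-gradient if $-p$ is a $\geqslant$-gradient of $-f$.*

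Such vectors belong to $\partial f(x_0)$. Conversely, if $f$ is regular at $x_0$ [12, Definition 8], every element of $\partial f(x_0)$ is a $\geqslant$-gradient. Convex functions of $C^1$ maps are regular.

**Definition 2.** *For $x_0\in\Omega$, $A\subset\Omega$ and $\delta>0$, we set*
$$\Sigma=\{x\in\Omega\mid 0\in\partial f(x),\ f(x)=f(x_0)\},\qquad K_\delta(A)=B(0,\delta)\cap\bigcup_{x\in A}\partial f(x).$$

We call $\Sigma$ the *contact set*; it is closed in $\Omega$. The set $K_\delta(A)$ consists of the small $p$ for which $f_p$ has a stationary point in $A$. Replacing $f$ by $f_p$ gives the corresponding statements for any other slope.

**I.B.** The inequality $\dim\Sigma+\dim K_\delta\geqslant n$ fails if either concept is used alone.

*Examples.* 1. Let $m(a,b)=\min(a^+,b)$ and define on $R^3$
$$f(x,y,z)=x+y-3m\big(x,(z^+)^2\big)-3m\big(y,(z^-)^2\big).$$
Near any point other than the origin, one of $\partial f/\partial x$, $\partial f/\partial y$ is identically $1$. At the origin, $\partial f$ is the triangle with vertices $(1,1,0)$, $(-2,1,0)$, $(1,-2,0)$, which contains $0$. Thus $\Sigma=\{0\}$ and $\dim K_1(R^3)=2$. The hypothesis cannot be weakened to $0\in\partial f(x_0)$.

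2. Let $f(x)=\min(0,1-|x|)$ on $R$. The only $\geqslant$-gradient of modulus less than $1$ is $0$, and it occurs on $]-1,1[$. The same happens in $R^n$ for $f=-d_Q$, where $Q$ is a ball. Here the dimensions do add up to $n$, but the convex combination property fails on a large sphere. So that property requires generalized gradients in the definition of $K_\delta$.

Precisely, Example 1 disproves the dimension inequality for arbitrary Clarke-stationary points. Example 2 disproves the convex combination property for $\geqslant$-gradients alone; it does not contradict the dimension inequality.

## Part II: THE DEPTH OF A PAIR OF FUNCTIONS.

**II.A.** We denote by $H$ singular homology with coefficients in $Z/2$, summed over all degrees [11]. Fix $\Lambda>0$. A *module* is a family of vector spaces $M=(M_t)_{0\leqslant t<\Lambda}$ with linear maps $M_{t'}\to M_t$ for $t\leqslant t'$, compatible with composition.

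**Definition 3.** *The depth $\beta(M)$ is the supremum of the numbers $t'-t$ for which $M_{t'}\to M_t$ is nonzero, and is $0$ if there are none. For continuous functions $g$ and $\psi\geqslant0$ on a topological space, $\beta(g,\psi)$ is the depth of the module*
$$M_t=H\big(\{g+\psi>t\},\{g>t\}\big).$$

This is the length of the longest bar in persistent homology, or the boundary depth of M. Usher [23]. The next properties are standard (compare [6]).

**Proposition 1.** *The depth of a finite direct sum is the largest depth of its terms. If $M'\to M\to M''$ is an exact sequence of modules, then $\beta(M)\leqslant\beta(M')+\beta(M'')$. Moreover*

(2.1) $\beta(g,\psi)\leqslant\sup\psi$,

(2.2) $\beta(g,\psi_1+\psi_2)\leqslant\beta(g,\psi_1)+\beta(g+\psi_1,\psi_2)$,

(2.3) $|\beta(g,\psi)-\beta(g',\psi)|\leqslant2\sup|g-g'|$.

*Proof.* The first assertion is clear. For the second, take an element of $M$ and lower the level by more than $\beta(M'')$. Its image in $M''$ is then zero, so it comes from $M'$. It therefore vanishes after a further decrease of more than $\beta(M')$.

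If $t'-t\geqslant\sup\psi$, then $\{g+\psi>t'\}\subset\{g>t\}$, which gives (2.1). The exact sequence of a triple gives (2.2). Finally, let $\kappa=\sup|g-g'|$ and $t'-t\geqslant2\kappa$. The map for $g'$ from level $t'$ to level $t$ factors through the map for $g$ from $t'-\kappa$ to $t+\kappa$. This gives (2.3).

**II.B.** The first tool bounds the depth by the measure of a one-parameter set of perturbations. The deformation used is the usual one for locally Lipschitz functions [4].

**Proposition 2.** *Let $g$ and $\phi\geqslant0$ be locally Lipschitz on an open set $D\subset R^n$, with $\{\phi\geqslant c\}$ compact for every $c>0$. Let $\sigma>0$. Let $J\subset[0,\sigma]$ be a compact set containing every $s\in[0,\sigma]$ for which some $x\in D$ satisfies*
$$\phi(x)>0,\qquad-\sigma\phi(x)\leqslant g(x)\leqslant\Lambda,\qquad0\in\partial g(x)+s\,\partial\phi(x).\tag{2.4}$$
*Then $\beta(g,\sigma\phi)\leqslant\sup\phi\cdot\operatorname{meas}J$.*

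*Proof.* Let $[a,b]\subset[0,\sigma]$, with $a<b$, be disjoint from $J$. Put $g^a=g+a\phi$ and $g^b=g+b\phi$. We first show that
$$H\big(\{g^b>t\},\{g^a>t\}\big)=0\qquad(0\leqslant t<\Lambda).\tag{2.5}$$

Let $Z$ be the compact support of a relative cycle, and choose $c>0$ with $g^b\geqslant t+c$ on $Z$. The set
$$N=\{g^a\leqslant t,\ g^b\geqslant t+c\}$$
is a closed subset of $\{\phi\geqslant c/(b-a)\}$, hence compact. Its points satisfy the first two conditions of (2.4).

For $x\in N$, the set $\partial g(x)+[a,b]\,\partial\phi(x)$ therefore does not contain $0$. It is compact and convex, and it contains $\partial g^a(x)$ and $\partial g^b(x)$. By separation and (1.1), there is a vector $v_x$ with $\langle\xi,v_x\rangle\geqslant1$ for all $\xi\in\partial g^a(y)\cup\partial g^b(y)$ and all $y$ near $x$.

A partition of unity now gives a smooth vector field with compact support in $D$. By (1.3), both $g^a$ and $g^b$ are nondecreasing along its flow, and they increase at rate at least $1$ on $N$. A trajectory starting in $Z$ keeps $g^b\geqslant t+c$, so it lies in $N$ as long as $g^a\leqslant t$. Hence the flow carries $Z$ into $\{g^a>t\}$ in finite time. Since the flow preserves both sets of the pair, the cycle is homologous to zero. This proves (2.5).

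Given $\tau>0$, subdivide $[0,\sigma]$ so that the closed subintervals meeting $J$ have total length at most $\operatorname{meas}J+\tau$. Apply (2.2) to this subdivision. By (2.5), the subintervals missing $J$ contribute nothing. By (2.1), each of the others contributes at most its length times $\sup\phi$. Let $\tau\to0$.

**II.C.** The second tool compares the depth of a whole family of linear perturbations with the depths of its members.

**Proposition 3.** *Let $D\subset B(0,R)$ be open, let $f$ and $\psi\geqslant0$ be continuous on $D$, and let $P\subset R^n$ be compact and nonempty. On $D\times P$, put $G(x,p)=f_p(x)$. Then*
$$\beta(G,\psi)\leqslant(n+1)\max_{p\in P}\beta(f_p,\psi).$$

*Proof.* The maximum exists by (2.3); call it $b$. For a relatively open set $U\subset P$, let $\beta_U$ be the depth of $(G,\psi)$ restricted to $D\times U$.

Suppose that $U$ has diameter at most $\kappa$, and choose $p\in U$. On $D\times U$ we have $|G-f_p|\leqslant\kappa R$. By the Künneth formula, the module of $(f_p,\psi)$ on $D\times U$ is the tensor product of its module on $D$ with $H(U)$. So (2.3) gives
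$$\beta_U\leqslant b+2\kappa R.$$
The same bound holds for a finite disjoint union of such sets.

We can cover $P$ by $n+1$ such unions $U_0,\dots,U_n$. To do so, take a fine triangulation of $R^n$. Let $U_j$ be the trace on $P$ of the open stars, in the barycentric subdivision, of the barycenters of the $j$-simplices.

The relative Mayer–Vietoris sequence and Proposition 1 give
$$\beta_{U\cup V}\leqslant\max(\beta_U,\beta_V)+\beta_{U\cap V}.$$
Take $U=U_0\cup\dots\cup U_{j-1}$ and $V=U_j$. Then $U\cap V$ is again a finite disjoint union of open sets of diameter at most $\kappa$. By induction, $\beta_P\leqslant(n+1)(b+2\kappa R)$. Let $\kappa\to0$.

*Remark.* Passing from all linear perturbations of a function back to its local behavior is the principle of the Fourier–Sato transform [16]. N. Vichery [24] used sheaf methods of this kind to study subdifferentials. Proposition 3 is an elementary quantitative substitute for them.

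## Part III: AN ALEXANDROV ESTIMATE AT SADDLE POINTS.

**III.A.** The classical estimate says that if $f$ exceeds $f(x_0)+\lambda$ on the boundary of $D\subset B(x_0,R)$, then its gradients cover a ball of radius $\lambda/R$. In the next theorem $f$ need not have any local minimum. The role of $\lambda$ is played by $\varepsilon\rho$, the depth of the well which $f+2\varepsilon|\cdot-x_0|$ has at $x_0$.

**Theorem 1.** *Let $D\subset B(x_0,R)$ be open and let $f$ be locally Lipschitz on $D$. Let $h,\rho,\varepsilon>0$, put $D_h=\{\Delta_D\leqslant-h\}$, and suppose that $\overline B(x_0,\rho)\subset D_h$. Let $e$ be a unit vector or $0$. Assume:*

(a) *$f(x)\geqslant f(x_0)-\varepsilon|x-x_0|$ on $\overline B(x_0,\rho)$;*

(b) *$d(0,\partial f(x))>11\,\varepsilon R/h$ at every $x\in D$ such that*
$$\Delta_D(x)\geqslant-h,\qquad\langle e,x-x_0\rangle>-2\rho,\qquad|f(x)-f(x_0)|\leqslant10\,\varepsilon R.$$

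*Put*
$$K=\overline B(0,5\varepsilon)\cap\bigcup_{x\in D_h}\partial f(x),\qquad r=\frac{\varepsilon\rho}{(n+1)R}.$$

(i) *If $|e|=1$, then $\operatorname{meas}K\geqslant\omega_{n-1}(r/6)^n$.*

(ii) *If $e=0$, then $K$ contains an open ball of radius $r/2$.*

*Proof.* We may assume $x_0=0$ and $f(0)=0$. Note that $\rho,h\leqslant R$, that $r\leqslant\varepsilon/2$, and that $K$ is compact. On $D$, define
$$\phi(x)=\min\big(1,-\Delta_D(x)/h\big)\,\big(\langle e,x\rangle+2\rho\big)^+.$$
Then $0\leqslant\phi\leqslant3R$, and the sets $\{\phi\geqslant c\}$ are compact for $c>0$. The generalized gradients of $\phi$ have norm at most $1+3R/h\leqslant4R/h$. Take
$$\Lambda=\varepsilon\rho,\qquad\psi=2\varepsilon\phi,\qquad b(p)=\beta(f_p,\psi).$$

*Step 1: an upper bound.* For $|p|\leqslant3\varepsilon$, consider the compact set
$$J_p=\{s\in[0,2\varepsilon]\mid p-se\in K\}.$$
Suppose that $x$ and $s$ satisfy (2.4) with $g=f_p$ and $\sigma=2\varepsilon$. Then $\langle e,x\rangle>-2\rho$ and $|f(x)|\leqslant10\varepsilon R$. Also
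$$d(0,\partial f(x))\leqslant3\varepsilon+8\varepsilon R/h\leqslant11\varepsilon R/h.$$
By (b), it follows that $\Delta_D(x)<-h$. So $\phi$ is affine near $x$ with gradient $e$, and $p-se\in\partial f(x)$. Since $|p-se|\leqslant5\varepsilon$, we get $s\in J_p$. Proposition 2 now gives
$$b(p)\leqslant3R\operatorname{meas}J_p\qquad(|p|\leqslant3\varepsilon).\tag{3.1}$$

*Step 2: a lower bound.* Let $P=\overline B(0,2\varepsilon)$ and $G(x,p)=f_p(x)$ on $D\times P$. For $0\leqslant t<\varepsilon\rho$, put
$$X_t=\{G+\psi>t\},\qquad Y_t=\{G>t\}.$$
Consider the map $c(x)=(x,-2\varepsilon x/\rho)$ on $\overline B(0,\rho)$. By (a),
$$G(c(x))\geqslant-\varepsilon|x|+2\varepsilon|x|^2/\rho.$$
The right-hand side is at least $-\varepsilon\rho/8$ on the ball and equals $\varepsilon\rho$ on its boundary. Moreover $\psi\geqslant2\varepsilon\rho$ on the ball. So, for every such $t$, the map $c$ sends the ball into $X_t$ and its boundary into $Y_t$.

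On the other hand, $G(0,p)=0$ for all $p$. Hence the projection $(x,p)\mapsto x$ maps $(X_t,Y_t)$ into $(R^n,R^n\setminus\{0\})$. Its composition with $c$ is the inclusion of the ball, which is nonzero in homology.

Thus $c$ defines a nonzero class at every level, and these classes correspond under the maps of the module. Therefore $\beta(G,\psi)=\varepsilon\rho$. By Proposition 3, there is $\bar p\in P$ with $b(\bar p)\geqslant Rr$. By (2.3),
$$b(p)\geqslant R\,(r-2|p-\bar p|).\tag{3.2}$$

*Step 3: conclusion.* Let $e=0$ and $|p-\bar p|<r/2$. By (3.1) and (3.2), $J_p$ is nonempty, which means that $p\in K$. This is (ii).

Let $|e|=1$ and $|p-\bar p|\leqslant r/4$. The same inequalities give $\operatorname{meas}J_p\geqslant r/6$. So each line parallel to $e$ that meets $\overline B(\bar p,r/4)$ meets $K$ in a set of length at least $r/6$. Fubini's theorem gives (i).

*Observation.* For $n\geqslant2$, the order $\varepsilon\rho/R$ in (ii) is optimal even among smooth functions. Let $\Phi$ be smooth and supported in the unit ball, with $\partial_1\Phi(0)=1$. For small $\tau$, subtract from $\tau^2\Phi(x_1/\tau,x_2,\dots,x_n)$ its linear part at $0$. The Hessians are bounded independently of $\tau$. The hypotheses hold with $D=B(0,3)$, $h=1$, $e=0$, and with $\varepsilon$ and $\rho$ of order $\tau$. The gradient range lies in a slab of width $O(\tau^2)$.

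**III.B.** The qualitative form of the estimate involves no constants.

**Theorem 2.** *Let $0$ be a $\geqslant$-gradient of $f$ at $x_0$. Let $D$ be a bounded open neighborhood of $x_0$ with $\overline D\subset\Omega$, and let $\delta>0$.*

(i) *If $x_0\notin\operatorname{co}(\Sigma\cap\operatorname{bd}D)$, then $K_\delta(D)$ has positive measure.*

(ii) *If $\Sigma\cap\operatorname{bd}D=\emptyset$, then $K_\delta(D)$ has nonempty interior.*

*Proof.* In case (ii), take $e=0$ and $\theta=1$. In case (i), the set $\Sigma\cap\operatorname{bd}D$ is compact. So we can choose a unit vector $e$ and $\theta>0$ with $\langle e,x-x_0\rangle<-2\theta$ on this set.

In both cases, for $h$ small enough, no $x\in D$ satisfies all of
$$\Delta_D(x)\geqslant-h,\quad\langle e,x-x_0\rangle\geqslant-2\theta,\quad|f(x)-f(x_0)|\leqslant h,\quad d(0,\partial f(x))\leqslant h.$$
Otherwise, by (1.1), a cluster point as $h\to0$ would contradict the choice of $e$ and $\theta$.

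Fix such an $h$ with $\Delta_D(x_0)<-h$, and fix $R$ with $D\subset B(x_0,R)$. Choose $\varepsilon$ with
$$5\varepsilon<\delta,\qquad10\varepsilon R\leqslant h,\qquad11\varepsilon R/h\leqslant h.$$
Finally, choose $\rho\leqslant\theta$ so small that $\overline B(x_0,\rho)\subset D_h$ and (a) holds. Theorem 1 applies.

*Remark.* For compactly supported $C^1$ functions, (ii) gives back the theorem of Hu [13]. Part (i), which allows $\Sigma$ to reach the boundary, is what we need below.

## Part IV: THE RANK THEOREM.

**IV.A.** We now pass from Lebesgue measure to all dimensions.

**Theorem 3.** *Let $0$ be a $\geqslant$-gradient of $f$ at $x_0$. Suppose that $\mathcal H^{k+1}(K_\delta(\Omega))=0$ for some $\delta>0$ and some integer $k$ with $0\leqslant k<n$.*

(i) *For every affine $(k+1)$-plane $V$ through $x_0$, and every bounded open neighborhood $D$ of $x_0$ with $\overline D\subset\Omega$,*
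$$x_0\in\operatorname{co}(\Sigma\cap V\cap\operatorname{bd}D).\tag{4.1}$$

(ii) *If $\overline B(x_0,\rho)\subset\Omega$, then $\mathcal H^{n-k}\big(\Sigma\cap\overline B(x_0,\rho)\big)\geqslant c_n\rho^{n-k}$, where $c_n>0$ depends only on $n$.*

*Consequently, whenever $0$ is a $\geqslant$-gradient of $f$ at $x_0$, we have for every $\delta>0$*
$$\dim\Sigma+\dim K_\delta(\Omega)\geqslant n.\tag{4.2}$$

*Proof.* Take $x_0=0$ and write $K=K_\delta(\Omega)$. Let $\gamma$ be the invariant probability measure on the linear $(k+1)$-planes, and let $\pi_V$ be the orthogonal projection onto $V$. For $y\neq0$ and $s>0$ we have [20, Lemma 3.11]
$$\gamma\{|\pi_Vy|\leqslant s\}\leqslant C(s/|y|)^{k+1},\qquad\gamma\{d_V(y)\leqslant s\}\leqslant C(s/|y|)^{n-k-1},\tag{4.3}$$
where $C$ depends only on $n$.

(i) Cover $K\cap\{|y|\geqslant1/j\}$ by balls centered in that set, with radii $s_i$ for which $\sum s_i^{k+1}$ is arbitrarily small. The first inequality of (4.3) then shows that
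$$K\cap V^\perp\subset\{0\}\tag{4.4}$$
for almost every $V$. Fix such a $V$ and consider the penalized function
$$F=f+\tfrac\delta2\,d_V.$$
It has $0$ as a $\geqslant$-gradient at the origin. The elements of $\partial d_V(x)$ lie in $V^\perp$ and have norm at most $1$; their norm equals $1$ when $x\notin V$.

Let $p\in\partial F(x)$ with $|p|<\delta/2$. By (1.2),
$$p=x^*+\tfrac\delta2\nu,\qquad x^*\in\partial f(x),\quad\nu\in\partial d_V(x).$$
Then $|x^*|<\delta$, so $x^*\in K$. We draw two conclusions.

First, $\pi_Vp\in\pi_V(K)$, which is a null subset of $V$. So the generalized gradients of $F$ of norm less than $\delta/2$ form a Lebesgue-null subset of $R^n$.

Second, if $p=0$, then $x^*\in K\cap V^\perp$. By (4.4), $x^*=\nu=0$, so $x\in V$ and $0\in\partial f(x)$. Thus the contact set of $F$ is contained in $\Sigma\cap V$.

Theorem 2(i), applied to $F$, gives (4.1) for this $V$. The planes satisfying (4.4) are dense, and $\Sigma\cap\operatorname{bd}D$ is compact. Carathéodory's theorem and a passage to the limit give (4.1) for every $V$.

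(ii) Cover $\Sigma\cap\{\rho/2\leqslant|y|\leqslant\rho\}$ by balls $B(y_i,s_i)$ centered in that set. Fix $t\in[\rho/2,\rho]$. By (i), every $V$ meets $\Sigma$ on the sphere of radius $t$. The second inequality of (4.3) therefore gives
$$1\leqslant C\sum_{i\,:\ ||y_i|-t|\leqslant s_i}(2s_i/\rho)^{n-k-1}.$$
Integrating in $t$ yields $\sum s_i^{n-k}\geqslant c\,\rho^{n-k}$, with $c>0$ depending only on $n$. This proves (ii).

Finally, (4.2) is trivial if $\dim K=n$. Otherwise, apply (ii) with $k$ equal to the integer part of $\dim K$.

*Observation.* Theorems 2 and 3 remain true if $0$ is only a limit of $\geqslant$-gradients or $\leqslant$-gradients $p_j$ at points $x_j\to x_0$. In particular they hold for limits of gradients.

Indeed, apply them to $\pm f_{p_j}$ at $x_j$, with $\delta/2$ in place of $\delta$. By (1.1), all cluster points on $\operatorname{bd}D$ of the corresponding contact sets lie in $\Sigma$. So the hypotheses of Theorem 2 hold for large $j$. Likewise, (4.1) for the planes $V+x_j-x_0$ passes to the limit. The remaining assertions were deduced from (4.1) alone.

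**IV.B.** A contact set that lies in a graph of the least possible dimension is flat. This is a version of the Hartman–Nirenberg theorem without second derivatives.

**Theorem 4.** *Let $0\leqslant k<n$. Let $\Omega=Y\times Z$, where $Y\subset R^{n-k}$ is open and convex and $Z\subset R^k$ is open. Let $f$ be regular on $\Omega$, with $0\in\partial f(x_0)$ and $\mathcal H^{k+1}(K_\delta(\Omega))=0$ for some $\delta>0$. If $\Sigma$ is contained in the graph of a continuous map $\zeta:Y\to Z$, then $\zeta$ is affine and $\Sigma$ is its whole graph.*

*Proof.* Let $x=(y,\zeta(y))\in\Sigma$. By regularity, Theorem 3 applies at $x$, with the same contact set. Let $y_1,y_2\in Y$ be distinct, with $y\in\,]y_1,y_2[$, and let $L$ be the line through them.

Choose a bounded open convex set $Y'$ with closure in $Y$ and with $Y'\cap L=\,]y_1,y_2[$. Choose an open set $Z'\supset\zeta(\overline{Y'})$ with compact closure in $Z$. Put $D=Y'\times Z'$ and $V=L\times R^k$.

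The set $\Sigma\cap V\cap\operatorname{bd}D$ contains at most the two points $(y_i,\zeta(y_i))$. By (4.1), both belong to $\Sigma$, and $x$ lies on the segment joining them.

Taking $x=x_0$ and varying $y_1$ shows that $\Sigma$ is the whole graph. Taking an arbitrary $x\in\Sigma$ then shows that $\zeta$ is affine.

**IV.C.** The convex combination property also holds in infinite dimensions, if all the generalized gradients are taken into account. Definition 1 and the contact set keep their meaning in a Banach space.

**Theorem 5.** *Let $f$ be locally Lipschitz on an open subset $\Omega$ of a real Banach space $E$, and let $0$ be a $\geqslant$-gradient of $f$ at $x_0$. Let $k\geqslant0$ be an integer. Suppose that $K=\bigcup_{x\in\Omega}\partial f(x)$ satisfies $\mathcal H^{k+1}(K)=0$ for the norm of $E^*$. Then (4.1) holds for every affine $(k+1)$-plane $V$ through $x_0$ and every ball $D=B(x_0,\rho)$ with $\overline D\subset\Omega$.*

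*Proof.* Take $x_0=0$, and let $v_0,\dots,v_k$ be a basis of $V$. We perturb it at random, as in [14].

The set $K$ is separable. So there are unit vectors $u_j\in E$ such that no nonzero element of $K$ vanishes on all of them. For small $\tau>0$, put
$$v_i'=v_i+\tau\sum_j2^{-j}\xi_{ij}u_j,$$
where the $\xi_{ij}$ are independent and uniformly distributed on $[-1,1]$.

If $|\langle x^*,u_j\rangle|\geqslant1/l$, the probability that $|\langle x^*,v_i'\rangle|\leqslant s$ for all $i$ is at most $(2^jls/\tau)^{k+1}$. The covering argument used for (4.4) therefore shows that, almost surely, no nonzero element of $K$ vanishes on the span $V'$ of the $v_i'$.

Fix such a $V'$. The generalized gradients of $f|_{V'}$ are restrictions of those of $f$ [12, Rule No 1]. Hence they form a null set, and the contact set of $f|_{V'}$ lies in $\Sigma$. Theorem 2(i) gives (4.1) for $V'$. Now let $\tau\to0$. The points of the convex combinations have bounded coordinates in the bases $(v_i')$, so a subsequence converges.

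*Remark.* Theorem 2(ii) has no such extension. There is a smooth bump function on $\ell_2$ whose gradient range has empty interior [1].

## Part V: CONSTRAINED PROBLEMS. APPLICATIONS.

**V.A.** Consider the minimization of $f$ over a closed set $S\subset R^n$, and let $x_0\in S\cap\Omega$. The normal cone $N(S;x)$ is the closed conical hull of $\partial d_S(x)$. Let $\Sigma^S$ and $K^S_\delta$ be given by Definition 2, with $x$ restricted to $S$ and with $\partial f(x)+N(S;x)$ in place of $\partial f(x)$. We assume that, for some $\alpha\in\,]0,1]$,
$$d(0,\partial d_S(x))\geqslant\alpha\qquad\text{for all }x\in\Omega\setminus S.\tag{5.1}$$

This holds with $\alpha=1$ when $S$ is convex. It also holds for small $\Omega$ when $x_0$ is a *regular point* of $\operatorname{bd}S$ in the sense of [12], that is, when the index of angularity $d(0,\partial\Delta_S(x_0))$ is positive. This follows from (1.1), since $\Delta_S=d_S$ outside $S$.

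**Theorem 6.** *Let $f$ be Lipschitz on $\Omega$, let (5.1) hold, and suppose that*
$$f(x)\geqslant f(x_0)-o(|x-x_0|)\qquad\text{as }x\to x_0\text{ in }S.\tag{5.2}$$
*Then Theorems 2 and 3 hold with $\Sigma^S$ and $K^S_\delta$ in place of $\Sigma$ and $K_\delta$. In particular,*
$$\dim\Sigma^S+\dim K^S_\delta(\Omega)\geqslant n\qquad\text{for every }\delta>0.$$

*Proof.* Let $L$ be a Lipschitz constant of $f$, and put $F=f+\mu\,d_S$ with $\mu=(L+\delta)/\alpha$.

For $x$ near $x_0$, let $y$ be a nearest point of $S$ to $x$. Then $F(x)\geqslant f(y)$ and $|y-x_0|\leqslant2|x-x_0|$. By (5.2), $0$ is a $\geqslant$-gradient of $F$ at $x_0$.

Let $p\in\partial F(x)$ with $|p|<\delta$. By (1.2), some element of $\mu\,\partial d_S(x)$ has norm less than $L+\delta$. So $x\in S$ by (5.1), and $p\in\partial f(x)+N(S;x)$.

The two sets which Definition 2 attaches to $F$ are thus contained in $\Sigma^S$ and $K_\delta^S$. Apply Theorems 2 and 3 to $F$.

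When $f$ is regular at $x_0$, (5.2) is exactly the necessary optimality condition of [12, Theorem 2].

**V.B. Comments.**

$C_1$. *Kuhn–Tucker systems.* Let $f_0,\dots,f_m$ be $C^1$ on $R^n$. Consider the minimization of $f_0-\langle a,\cdot\rangle$ subject to $f_i\leqslant b_i$ for $1\leqslant i\leqslant l$ and $f_i=b_i$ for $l<i\leqslant m$. Put
$$\mathcal L(x,u)=f_0(x)+\sum u_if_i(x),\qquad S=R^n\times R_+^l\times R^{m-l}.$$
The Kuhn–Tucker conditions read
$$-(a,b)\in\nabla(-\mathcal L)(x,u)+N\big(S;(x,u)\big).$$
Since $S$ is convex, Theorem 6 applies to $-\mathcal L$ near any Kuhn–Tucker pair of the unperturbed problem.

Consequently, *in any neighborhood of such a pair, the dimension of the set of Kuhn–Tucker pairs and the dimension of the set of small $(a,b)$ for which the system remains solvable there add up to at least $n+m$.* No constraint qualification or second order condition is needed.

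$C_2$. *An error bound implies solvability on a set of positive density.* Suppose that, for $x$ near $x_0$,
$$f(x)\geqslant f(x_0)-L|x-x_0|^2,\qquad d(0,\partial f(x))\geqslant\kappa|x-x_0|,$$
where $0<\kappa\leqslant L$. For small $\varepsilon$, apply Theorem 1(ii) with
$$R=50\varepsilon/\kappa,\qquad D=B(x_0,R),\qquad h=R/2,\qquad\rho=\varepsilon/L.$$
We find that *the perturbations $p\in\overline B(0,5\varepsilon)$ for which $f_p$ has a stationary point in $D$ contain a ball of radius*
$$\frac{\kappa\,\varepsilon}{100\,(n+1)\,L}.$$
The analogous statement for general equations is false, as the map $x\mapsto(|x|,0,\dots,0)$ shows for $n\geqslant2$.

$C_3$. *First order equations.* Let $u\in C^1(\Omega)$ solve $\Phi(\nabla u)=0$, where $\Phi$ is any function whose zero set is Lebesgue-null. Let $D$ be bounded and open, with $\overline D\subset\Omega$. By Theorem 2(i), *every point of $D$ is a convex combination of points of $\operatorname{bd}D$ at which the graph of $u$ has the same tangent plane.* For $u=\Delta_S$, such points are supplied by the normal segments. Here $\Phi$ need be neither convex nor continuous.

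$C_4$. *Unbounded supports.* Let $u\in C^1(R^n)$ vanish outside a closed convex set $Q$ containing no line. Then *the gradient range has positive measure in every neighborhood of each of its nonzero points.*

Indeed, let $p=\nabla u(x_0)\neq0$. The contact set of $u_p$ at $x_0$ lies in $Q$. Some linear form tends to $-\infty$ at infinity in $Q$. So Theorem 2(i) applies when $D$ is a large ball.
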